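# Demand Estimation without a Theory of Competition: Basket Size Sets the Minimax Rate in Dynamic Panels

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how fast the demand system of a large catalog can be learned from a short panel of prices and sales when no model of substitution is imposed. Consumers have arbitrary preferences over baskets of at most $b$ out of $I$ products, so goods may be substitutes or complements. Prices lie on a fixed grid, on which the demand for each product stays below a known ceiling, and they may respond in any way to controls and past outcomes. We show that after $T\le I$ periods the minimax mean squared error of counterfactual price effects, averaged over products, is $T^{-1/\max(b,2)}$ up to logarithmic factors. The curse of dimensionality is therefore set by the size of a basket, and the catalog enters only through $\log I$. The rate is attained by an orthogonal estimator that tolerates estimation of the pricing policy. We also show that approximate sparsity of cross-price effects follows from these assumptions, and we construct confidence intervals for product-level price effects.

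## 1 Introduction

Most counterfactuals in a market with many products depend on how the sales of each product respond to the prices of all the others. The data rarely contain as many price vectors as there are products. Economists close this gap by choosing a theory of competition, such as a nesting structure, a space of characteristics, or a short list of rivals for each product. This paper asks what can be learned when no such choice is made.

Our starting point is Semenova et al. (2018), who study a distributor with 4,673 products and about four years of weekly data. They propose to enter the regressors suggested by many theories of competition into one partially linear model and to let an orthogonalized Lasso select among them. Their guarantees assume that demand is linear and sparse in these regressors. Their estimates also show negative cross-price effects in several categories, so complementarity cannot be assumed away. We keep their sequentially exogenous panel, with sales in levels, and replace the sparse index by the aggregate demand of an arbitrary population of utility maximizers.

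This model looks far too large to estimate. A single consumer who buys up to $b$ products has on the order of $I^b$ valuations, and the distribution of consumers is unrestricted. Nevertheless, if the demand for each product is bounded, we obtain a mean squared error of order

$$\left(\frac{\log I}{T}\right)^{1/\max(b,2)},$$

with one further logarithm when $b=2$. The exponent cannot be improved for any $b$. Discrete choice with unrestricted tastes is thus no harder than linear regression with a bounded $\ell_1$ norm. Pairs of complements cost at most a logarithm, and each further item in the basket lowers the exponent. With no limit on basket size, exponentially many periods are needed.

The argument rests on a thought experiment. Give each consumer coupons that fix the prices of a random fraction $u$ of the products. She changes her choice only if she buys one of these products, before or after receiving the coupons. Since demand is bounded, at most a mass $u$ of consumers do so, *whatever the posted prices are*. The coupons also simplify the consumer. A basket made up entirely of coupon products is always available on the same terms, so she can forget every option that she likes less. On average only about $u^{1-b}$ options survive, regardless of $I$. Our estimator learns the differences between these simplified populations along the sequence $u=1,\frac12,\frac14,\dots$

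The results have three limits. Accuracy is averaged over products and is measured at prices that the firm's policy could have charged. Prices are exogenous given the controls and the past. The estimator solves convex programs of exponential size, so the results concern what the data can reveal and not fast computation.

**Literature review.** Three lines of work are closest to ours. The first estimates large demand systems under a dimension-reducing assumption. Li et al. (2015) show that logarithmically many experiments recover a *linear* matrix of cross-effects that is sparse or has bounded total influence. Semenova et al. (2018) and Keskin et al. (2021) also use sparse linear models. Ruiz et al. (2020) and Lanier et al. (2022) model baskets through low-dimensional latent attributes. Yu et al. (2026) identify logit nests from logarithmically many designed assortments. We assume no linearity, sparsity, latent dimension or control over the design.

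The second line is nonparametric. The estimator of Compiani (2022) is subject to a curse of dimensionality in the number of products, which Monardo (2026) and Bakhitov (2026) avoid through symmetry across products. Unlike us, these authors allow endogenous prices. For unit demand, Farias et al. (2013) work with arbitrary distributions over rankings, Farias et al. (2010) approximate their first-order marginals by sparse mixtures, and Aouad and Désir (2022) give generalization bounds for neural approximations. To our knowledge, no minimax rate was available for unrestricted basket demand with fewer periods than products.

The third line supplies our tools. The count of surviving options adapts the mild random restriction lemma of Lovett et al. (2020), who use it to compress a decision list under the uniform distribution. Our addition is that demand ceilings make the compression of a *population* valid at every price vector and save a factor $u$ in its size. Residualization follows Robinson (1988), Chernozhukov et al. (2018) and Foster and Syrgkanis (2023), and centering by the policy appears in Krishnamurthy et al. (2018). The updates are exponentiated gradient steps (Kivinen and Warmuth, 1997; Beck and Teboulle, 2003), run at several scales as in Gaillard and Gerchinovitz (2015).

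**Structure of the paper.** Section 2 sets out the model and examples. Section 3 contains the compression theorem, the upper and lower bounds, and the inference result. Section 4 verifies the first-stage conditions, and Section 5 concludes. Proofs are in Section 6.

## 2 Set-Up and Motivation

A firm sells products $i\in[I]$ in periods $t=1,\dots,T$. Each price is recorded as a number of ticks above the product's lowest admissible price. Price vectors therefore lie in $\mathcal P=\{0,\dots,L\}^I$ with $L\ge1$, and $\bar p=(L,\dots,L)$ is the vector of list prices. The vector of sales satisfies

$$Y_t=q(P_t)+e_t+U_t,\qquad \mathbb E[U_t\mid P_t,\Phi_t]=0. \tag{2.1}$$

The increasing information sets $\Phi_t$ contain everything known just before $P_t$ is set, including the controls $Z_t$ and all earlier prices and sales. The confounder $e_t$ is any $\Phi_t$-measurable vector. It may contain fixed effects, seasonal terms and nonlinear functions of lags. We impose no stationarity or mixing, and the disturbances may be arbitrarily dependent across products.

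A *basket* is a set $B\subseteq[I]$ with $|B|\le b$, and $\mathbf 1_B\in\{0,1\}^I$ is its indicator vector.

**Assumption 2.1 (Utility Maximization).** *A consumer is a utility function $v(B,p)$ that depends on $p$ only through $(p_i)_{i\in B}$, is nonincreasing in these prices, and satisfies $v(\emptyset,p)=0$. At each $p\in\mathcal P$ she has a unique best basket $B_v(p)$. For some finite measure $\mu$ over consumers,*

$$q(p)=\int \mathbf 1_{B_v(p)}\,d\mu(v).$$

A consumer is *quasi-linear* if $v(B,p)=v_B-\sum_{i\in B}p_i$. We put $M=1$ when all consumers are known to be quasi-linear, and $M=L+1$ in the general case.

**Assumption 2.2 (Ceilings).** *There are known $w_i>0$ such that $q_i(p)\le w_i$ for all $p\in\mathcal P$, and $0\le Y_{it}\le w_i$. Units are chosen so that $\sum_iw_i=1$.*

For $x,y\in\mathbb R^I$ let $\langle x,y\rangle=\sum_ix_iy_i/w_i$ and $\|x\|^2=\langle x,x\rangle$. Thus $\|x\|^2$ is the $w$-weighted mean of the squared relative errors $(x_i/w_i)^2$.

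The *pricing policy* $\pi_t$ is the law of $P_t$ given $\Phi_t$. We write $\pi_tf=\int f\,d\pi_t$. The outcome reduced form is $l_t=\mathbb E[Y_t\mid\Phi_t]=\pi_tq+e_t$. Partialling out gives

$$Y_t-l_t=q(P_t)-\pi_tq+U_t. \tag{2.2}$$

An estimator is a sequence of functions $\widehat q_t$, each computed from the periods before $t$. Its risk is

$$\mathcal R_T=\frac1T\sum_{t=1}^T\mathbb E\|\widehat q_t-q\|_t^2,\qquad \|f\|_t^2:=\pi_t\|f-\pi_tf\|^2. \tag{2.3}$$

This is half the mean squared error in the effect $q(P)-q(P')$ of moving between two fresh draws from $\pi_t$. It is the out-of-sample counterpart of the prediction norm in Semenova et al. (2018).

If $\pi_t$ depends only on controls $Z_t$ that are identically distributed and independent of the past, convexity shows that the single estimate $T^{-1}\sum_t\widehat q_t$ has error at most $\mathcal R_T$ in a new period.

### 2.1 Motivating Examples

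**Example 1 (Mixed Logit with Arbitrary Tastes).** Let the utility of $B$ be $v_B-\alpha\sum_{i\in B}p_i$ plus an independent Gumbel shock. Let $(\alpha,(v_B)_B)$ have any distribution with $0<\alpha\le\bar\alpha$. Moving from $\bar p$ to $p$ multiplies each logit numerator by at most $e^{\bar\alpha bL}$ and does not decrease the denominator. Hence $q_i(p)\le e^{\bar\alpha bL}q_i(\bar p)$, where $\bar\alpha L$ bounds the utility value of the deepest discount. Demand is bounded by a multiple of baseline demand that does not depend on $I$.

**Example 2 (Promotions and Loss Leaders).** Let $L=1$, so that each product is either on or off promotion. Then $M\le2$. Consumers may face budget constraints and income effects, and they may buy one product only when another is promoted. Promotions may be coordinated across the catalog and may react to last week's sales.

**Example 3 (Large Orders).** A customer whose utility is additive across separate shopping tasks counts as one consumer for each task. The number $b$ then bounds only the number of products chosen jointly. The division into tasks may vary across customers and need not be known.

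**Definition 2.1 (Sequential Orthogonal Recipe).** In each period $t$:

1. Use information in $\Phi_t$ to form a distribution $\widehat\pi_t$ on $\mathcal P$ and a forecast $\widehat l_t$ with $0\le\widehat l_{it}\le w_i$.
2. Residualize sales by $\widehat l_t$ and every candidate regressor by its mean under $\widehat\pi_t$.
3. Update the weights on the regressors as in Definition 3.2.

The order of time takes the place of cross-fitting.

## 3 Theoretical Results

Assumptions 2.1 and 2.2 are maintained unless stated otherwise. Let $d_w(p,p')=\sum_iw_i1\{p_i\ne p_i'\}$.

### 3.1 Compression of the Population

**Definition 3.1 (Shopping Lists).** A *list* $r$ is a nonempty sequence of $|r|$ distinct entries. It selects a basket $r(p)$ at each price vector.

- In the quasi-linear case an entry is $(B,F,a)$, with $B$ a basket, $F\subseteq B$ and $a\in\{0,\dots,bL\}$. The list selects the basket of the first entry that maximizes $a-\sum_{i\in F}p_i$.
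- In the general case an entry is $(B,F,y)$, with $F\subseteq B$ and $y\in\{0,\dots,L\}^F$. The list selects the basket of the first entry with $p_F=y$, and $\emptyset$ if there is none.

Let $C(r)$ be the union of the baskets on the list. Only prices in $C(r)$ affect $r(p)$.

**Theorem 3.1 (Compression).** *There are random lists $r_u$, $0<u\le1$, on a common probability space such that the following hold for all $p,p'\in\mathcal P$, with $q^u(p):=\mathbb E\mathbf 1_{r_u(p)}$.*

*(a) $\mathbb E|r_u|\le1+M^bu^{1-b}$ and $\mathbb E|C(r_u)|\le bM^bu^{1-b}$.*

*(b) $\mathrm P(r_u(p)\ne r_{u'}(p))\le|u-u'|$ for all $u,u'$.*

*(c) $0\le q_i^u(p)\le w_i$ for all $i$, and*

$$\|q^u(p)-q^u(p')\|_1\le2b\,d_w(p,p'),\qquad \|q^u(p)-q(p)\|_1\le2bu.$$

None of these bounds involves the number of products, and the same lists work at every price vector. The second property is what lets us treat arbitrary pricing policies. A first consequence is that cross-price effects are approximately sparse.

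**Corollary 3.1 (Sparsity from Utility Maximization).** *For every distribution $\pi$ on $\mathcal P$ and every $s>0$, there are sets $J_i\subseteq[I]$ and functions $f_i$ of the prices in $J_i$ alone such that*

$$\sum_iw_i|J_i|\le s,\qquad \pi\|f-q\|^2\le8b\left(\frac{b^2M^{2b}}{s}\right)^{1/(2b-1)}.$$

For quasi-linear discrete choice, $s$ prices per product on average give an error of at most $8/s$.

### 3.2 Orthogonal List Estimator

Our regressors are *switches*, that is, ordered pairs of lists $\sigma=(r,r')$. A switch has the feature $\phi_\sigma(p)=\mathbf 1_{r(p)}-\mathbf 1_{r'(p)}$. Put

$$\Lambda=\log\big(6I(L+1)\big),\qquad \varepsilon=\frac{bM^b\Lambda}{T},$$

and suppose that $\varepsilon\le1$. Set $K=\lfloor b^{-1}\log_2(1/\varepsilon)\rfloor$ and $\eta_k=\sqrt{2^{kb}\varepsilon}/(8b)$ for $k=0,\dots,K$.

For a tuple $\theta=(\theta_0,\dots,\theta_K)$ of probability vectors on switches, let $f_\theta=\sum_k\sum_\sigma\theta_k(\sigma)\phi_\sigma$. Let $\Theta$ be the compact convex set of tuples such that, for all $k,i,p,p'$,

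$$\theta_k\{\sigma:\phi_\sigma(p)\ne0\}\le2^{-k},\qquad 0\le f_{\theta,i}(p)\le w_i,\qquad \|f_\theta(p)-f_\theta(p')\|_1\le2b\,d_w(p,p'). \tag{3.1}$$

Write $D(\theta,\theta')=\sum_k\eta_k^{-1}\mathrm{KL}(\theta_k\|\theta_k')$. For a function $G$ on switches, write $G\cdot\theta=\sum_k\sum_\sigma G(\sigma)\theta_k(\sigma)$.

**Definition 3.2 (Orthogonal List Estimator).** Let each $\theta_k^0$ be the prior $\rho(r,r')\propto e^{-b\Lambda(|r|+|r'|)}$, and let $G_0=0$. For $t=1,\dots,T$ compute

$$\theta^t=\arg\min_{\theta\in\Theta}\big\{G_{t-1}\cdot\theta+D(\theta,\theta^{t-1})\big\},\qquad \widehat q_t=f_{\theta^t}.$$

After observing period $t$, compute the residual and the gradient

$$R_t=\big[\widehat q_t(P_t)-\widehat\pi_t\widehat q_t\big]-\big[Y_t-\widehat l_t\big],\qquad G_t(\sigma)=\big\langle\phi_\sigma(P_t)-\widehat\pi_t\phi_\sigma,\,R_t\big\rangle.$$

We measure the first-stage errors by

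$$\mathbf m_T^2=\frac1T\sum_t\mathbb E\sup_{\theta\in\Theta}\|(\widehat\pi_t-\pi_t)f_\theta\|^2,\qquad \mathbf l_T^2=\frac1T\sum_t\mathbb E\|\widehat l_t-l_t\|^2,$$

and define the rate

$$\psi_b(\varepsilon)=\begin{cases}\varepsilon^{1/2},&b=1,\\ \varepsilon^{1/2}\log(e/\varepsilon),&b=2,\\ \varepsilon^{1/b},&b\ge3.\end{cases}$$

**Theorem 3.2 (Orthogonal List Estimator).** *For every population and every pricing policy, the following hold.*

*(a) $\mathcal R_T\le300\,b\,\psi_b(\varepsilon)+4\,\mathbf m_T(\mathbf m_T+\mathbf l_T)$.*

*(b) Suppose that $e_t=0$. Run the estimator without a first stage, replacing $\widehat l_t$ and all $\widehat\pi_t$-means by zero. Then*

$$\frac1T\sum_t\mathbb E\|\widehat q_t(P_t)-q(P_t)\|^2\le300\,b\,\psi_b(\varepsilon).$$

This is the main result of the paper. A firm that knows its own pricing policy has $\mathbf m_T=0$ and needs no model of the confounder. When the policy is estimated, the first-stage errors enter only at second order. Without confounding, part (b) recovers the level of demand with no knowledge of the policy. For quasi-linear consumers the grid enters only through $\log L$, so prices may be quoted in cents.

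The use of several levels matters for the exponent. A single value of $u$ leads to the bound $u+\sqrt{\varepsilon u^{1-b}}$ and to the exponent $1/(b+1)$. Switches at level $k$ involve long lists, but at most a mass $2^{-k}$ of them is active at any price vector. The first constraint in (3.1) turns this into a smaller variance.

**Remark 3.1 (Other Consumers).** Suppose that some consumers buy larger baskets or do not maximize utility, and that their total purchases never exceed $x$. The bounds then increase by at most $x$. Indeed, Theorem 3.1 applies to the remaining consumers, and in the proof only the approximation error (6.2) changes.

**Remark 3.2 (Controls That Shift Tastes).** Suppose that $Y_t=q(\gamma(P_t,Z_t))+U_t$. Here each quality-adjusted price $\gamma_i$ is an unknown member of a finite class $\mathcal G$ of maps into $\{0,\dots,L\}$. Let each entry also name a member of $\mathcal G$ for every product in $F$. Impose the first two constraints in (3.1) at all values of prices and controls, and drop the third. The number of possible entries grows by a factor of at most $|\mathcal G|^b$, so the proof of part (b) applies with $\Lambda+\log|\mathcal G|$ in place of $\Lambda$.

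### 3.3 Lower Bounds

Let $\mathcal R_T^*$ be the infimum over estimators of the largest risk (2.3). The supremum runs over quasi-linear populations, pricing policies, confounders and disturbances, with $w_i=1/I$. The estimator is told the policy.

**Theorem 3.3 (Lower Bounds).** *There are universal constants $c>0$ and $I_0$ such that the following hold, even if $e_t=0$.*

*(a) If $I\ge I_0$ and $T\le I$, then $\mathcal R_T^*\ge c\min\{1,\sqrt{\log I/T}\}$.*

*(b) If $n=\lceil(2T)^{1/b}\rceil$ and $I\ge bn$, then $\mathcal R_T^*\ge1/(64n)$.*

*(c) If $\nu=\lfloor\log_2(L+1)\rfloor$, $n=\lceil(T/\nu)^{1/b}\rceil$ and $I\ge bn$, then $\mathcal R_T^*\ge1/(32n)$.*

*(d) Suppose that the ceilings are imposed only at price vectors that the policy can charge. Then for infinitely many $I$ the minimax risk is at least $c$ whenever $T\le I^{c/\log\log I}$, even for $b=1$.*

*Parts (a), (b) and (d) hold with i.i.d. prices that take only the values $0$ and $L$.*

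**Corollary 3.2 (Minimax Rate).** *Fix $b$. For large $I$, $\log I\le T\le I$ and $L\le I$,*

$$\left(\frac{\log I}{T}\right)^{1/2}\vee\left(\frac{\log(L+1)}{T}\right)^{1/b}\ \lesssim\ \mathcal R_T^*\ \lesssim\ \psi_b\!\left(\frac{\log I}{T}\right),$$

*with constants that depend only on $b$. For fixed $L$ the same bounds hold over general preferences, with constants that also depend on $L$.*

The two sides agree up to constants for $b=1$, and for every $b\ge3$ when $\log L\asymp\log I$. A factor of at most $\log(eT)$ separates them for $b=2$, and a factor of at most $(\log I)^{1/b}$ for $b\ge3$ on coarse grids. In every case, consistent estimation is possible exactly when $T/\log I\to\infty$. For $b=1$ the rate is that of linear regression over an $\ell_1$ ball (Raskutti et al., 2011).

Three features of the problem are essential.

- *Baskets must be bounded.* With $b=\lfloor I/2\rfloor$, part (b) gives a risk of at least $1/128$ for all $T\le2^{b-1}$.
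- *Ceilings must hold at prices that are never charged.* This is part (d), since $I^{c/\log\log I}$ exceeds every power of $\log I$.
- *Errors must be averaged over products.* Suppose that a consumer buys product 1 unless a member of an unknown set of rivals is promoted. If one product is promoted at a time, learning the demand for product 1 takes on the order of $I$ periods.

### 3.4 Inference on Product-Level Effects

For each product $i$, fix a product $j=j(i)$ and two price levels $y\ne y'$. The choice $j=i$ gives an own-price effect. The target is the relative effect of this price change, with the other prices at their realized values:

$$\beta_i=\frac1T\sum_t\Delta_iq(P_t),\qquad \Delta_if(p)=\frac{f_i(y,p_{-j})-f_i(y',p_{-j})}{w_i}.$$

Let

$$\alpha_{it}=\frac{1\{P_{jt}=y\}}{\pi_t(y\mid P_{-j,t})}-\frac{1\{P_{jt}=y'\}}{\pi_t(y'\mid P_{-j,t})}.$$

Let $\widehat\alpha_{it}$ be an estimate obtained by evaluating a $\Phi_t$-measurable function at $P_t$. Put $\mathbf a_T^2=T^{-1}\sum_{t,i}w_i\mathbb E(\widehat\alpha_{it}-\alpha_{it})^2$.

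**Assumption 3.1 (Overlap).** *For a fixed constant $\bar A$, both conditional probabilities in $\alpha_{it}$ are at least $1/\bar A$, and $|\widehat\alpha_{it}|\le\bar A$.*

The usual doubly robust correction gives

$$\widehat\beta_i=\frac1T\sum_t\Big[\Delta_i\widehat q_t(P_t)-\frac{\widehat\alpha_{it}R_{it}}{w_i}\Big],\qquad \widehat\Omega_i=\frac1T\sum_t\Big(\frac{\widehat\alpha_{it}R_{it}}{w_i}\Big)^2.$$

**Theorem 3.4 (Product-Level Inference).** *Let Assumption 3.1 hold. Put $\chi_{it}=\alpha_{it}U_{it}/w_i$ and $\mathbf h_T^2=\mathcal R_T+(\mathbf m_T+\mathbf l_T)^2$.*

*(a) We have*

$$\sum_iw_i\,\mathbb E\Big|\sqrt T(\widehat\beta_i-\beta_i)-\frac1{\sqrt T}\sum_t\chi_{it}\Big|\le\bar A\,\mathbf h_T+\mathbf a_T+\sqrt T\,\mathbf a_T\mathbf h_T.$$

*(b) Suppose that this bound tends to zero as $T\to\infty$. Suppose also that $\max_i\mathbb E|T^{-1}\sum_t\chi_{it}^2-\Omega_i|\to0$ for constants $\Omega_i$ bounded away from zero. Then*

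$$\sum_iw_i\sup_x\Big|\mathrm P\big(\sqrt T(\widehat\beta_i-\beta_i)\le x\,\widehat\Omega_i^{1/2}\big)-\mathrm P\big(N(0,1)\le x\big)\Big|\to0.$$

Normal confidence intervals are therefore valid for all products outside a set of vanishing weight. Their asymptotic variance is the one obtained when the entire demand system is used in place of $\widehat q_t$. For $b=1$ and bounded $M$, the bound in (a) vanishes if $\Lambda=o(T)$, $\mathbf m_T+\mathbf l_T\lesssim(\Lambda/T)^{1/4}$ and $\mathbf a_T=o((T\Lambda)^{-1/4})$. These are the familiar fourth-root conditions, up to logarithms.

## 4 Verification of the First-Stage Conditions

The rate $\mathbf m_T$ involves a supremum over a large class, but it is controlled by simple distances. Let $\mathrm{TV}$ denote total variation distance. Let $\mathrm W(\pi,\pi')$ be the smallest value of $\mathbb E\,d_w(P,P')$ over couplings of $\pi$ and $\pi'$.

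**Lemma 4.1.** *For every $\theta\in\Theta$, $\ \|(\pi-\pi')f_\theta\|^2\le\min\{\mathrm{TV}(\pi,\pi')^2,\ 2b\,\mathrm W(\pi,\pi')\}$.*

**Example 4 (A Common Pricing Rule).** Suppose that the policy belongs to a finite family $\Pi$ of maps from observed histories and controls to distributions on $\mathcal P$. Let $\widehat\pi_t$ average the family with weights proportional to past likelihoods, as in Yang and Barron (1999). Then $\prod_t\widehat\pi_t(P_t)\ge|\Pi|^{-1}\prod_t\pi_t(P_t)$, so $\sum_t\mathbb E\,\mathrm{KL}(\pi_t\|\widehat\pi_t)\le\log|\Pi|$. Pinsker's inequality gives $\mathbf m_T^2\le\log|\Pi|/(2T)$. Since $\mathbf l_T\le1$ always, the rate $\psi_b(\varepsilon)$ is attained with any sales forecast whenever $\log|\Pi|\lesssim\Lambda$.

**Example 5 (Product-Specific Pricing Rules).** Suppose that prices are independent given $\Phi_t$ and that each product follows its own rule from a finite family $\Pi$. Apply the preceding estimator to each product and let $\widehat\pi_t$ be the product law. Coupling the coordinates separately bounds $\mathrm W$ by the weighted mean of their total variation distances. Hence $\mathbf m_T^2\le b\sqrt{2\log|\Pi|/T}$. The rate $\psi_b(\varepsilon)$ is attained if $\log|\Pi|\lesssim\Lambda$ and $\mathbf l_T\lesssim(\Lambda/T)^{1/4}$, although there are $|\Pi|^I$ possible policies.

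## 5 Conclusion

Utility maximization and bounded demand are enough to estimate a demand system with far more products than periods. The size of a basket determines the minimax exponent, and the size of the catalog costs only a logarithm. This holds with complements, with feedback from sales to prices, and with an estimated first stage. It also gives an economic foundation to the practice of treating cross-price effects as approximately sparse. Open questions include the remaining logarithmic factors, efficient computation, and the extension to endogenous prices.

## 6 Appendix

**Notation.** For $J\subseteq[I]$ let $w(J)=\sum_{i\in J}w_i$. The norm $\|\cdot\|_1$ is unweighted, and inequalities between vectors are coordinatewise. We use the fact that

$$|x_i|\le w_i\text{ for all }i\quad\Longrightarrow\quad\|x\|^2\le\|x\|_1. \tag{6.1}$$

By Lemma 6.1(c), in the upper bounds we take $\mu$ to be a probability measure.

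### 6.1 Proofs of the Main Results

**Proof of Theorem 3.1.** *Step 1: coupons.* Let $\Xi=\{0\}$ in the quasi-linear case and $\Xi=\{0,\dots,L\}$ otherwise, so that $|\Xi|=M$. Draw independently $v\sim\mu$, variables $\omega_i$ uniform on $[0,1]$, and variables $\xi_i$ uniform on $\Xi$. Let $W_u=\{i:\omega_i\le u\}$. Let $p^u$ equal $\xi$ on $W_u$ and $p$ elsewhere.

Step 3 constructs a list with $r_u(p)=B_v(p^u)$ for all $p$. Granting this, $q^u(p)=\mathbb E\,q(p^u)$. Moreover,

$$\mathbb E\,d_w(p^u,p^{u'})\le|u-u'|,\qquad \mathbb E\,d_w(p^u,p)\le u,\qquad d_w(p^u,(p')^u)\le d_w(p,p').$$

Parts (b) and (c) follow from Assumption 2.2 and Lemma 6.1(b), applied conditionally on $(\omega,\xi)$.

*Step 2: counting.* Fix $u$ and put $z=\bar p^{\,u}$. For a nonempty basket $B$ and $y\in\Xi^B$, define the events

$$\mathcal E_{B,y}=\{B_v(y,z_{-B})=B\},\qquad \mathcal F_{B,y}=\{B\subseteq W_u,\ \xi_B=y\}.$$

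Call $(B,y)$ a *contender* if $\mathcal E_{B,y}$ occurs, and let $N_u$ be the number of contenders.

The event $\mathcal E_{B,y}$ depends only on $v$ and $(\omega_i,\xi_i)_{i\notin B}$. It is therefore independent of $\mathcal F_{B,y}$, which has probability $(u/M)^{|B|}\ge(u/M)^b$. On $\mathcal E_{B,y}\cap\mathcal F_{B,y}$ we have $y=z_B$ and $B=B_v(z)\subseteq W_u$. These intersections are thus disjoint as $(B,y)$ varies, and

$$(u/M)^b\,\mathbb EN_u\le\mathrm P\big(\emptyset\ne B_v(z)\subseteq W_u\big)\le\mathbb E\sum_{i\in W_u}q_i(z)\le\mathbb E\,w(W_u)=u.$$

Hence $\mathbb EN_u\le M^bu^{1-b}$.

*Step 3: encoding.* Suppose that $B_v(p^u)=B\ne\emptyset$ for some $p$. Since $z\ge p^u$, Lemma 6.1(a) shows that $(B,p^u_B)$ is a contender in the general case, and that $(B,0)$ is a contender in the quasi-linear case.

In the general case, collect the distinct pairs $(B,y)$ with $B=B_v(p^u)$ and $y=p^u_B$ for some $p$. Sort them by decreasing utility, and record each as $(B,B\setminus W_u,y_{B\setminus W_u})$. Every such $y$ equals $\xi$ on $B\cap W_u$, so an entry matches $p$ exactly when $y=p_B^u$. The first matching entry is then the consumer's choice at $p^u$.

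In the quasi-linear case, collect the distinct baskets $B_v(p^u)$, $p\in\mathcal P$. Each is optimal somewhere and every basket costs between $0$ and $bL$, so their values $v_B$ differ by at most $bL$. Subtract the smallest value from all of them, and let $a_B$ be the integer part of the result. Sort by decreasing fractional part, and record $(B,B\setminus W_u,a_B)$. Prices are integers and are zero on $W_u$. The choice at $p^u$ therefore maximizes $a_B-\sum_{i\in B\setminus W_u}p_i$, and it has the largest fractional part among the maximizers.

In both cases the list has at most $N_u$ entries with a nonempty basket and at most one other entry. This proves (a). ∎

**Proof of Corollary 3.1.** We use a weighted form of Maurey's sampling argument (Pisier, 1981). Let $u=(b^2M^{2b}/s)^{1/(2b-1)}$. If $u>1$, take $f=0$. Otherwise put $\bar C=bM^bu^{1-b}$, so that $\bar C^2=su$, and put $\lambda=s/(2\bar C)$.

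For each $i$ and each list $r$ with $i\in C(r)$, draw an independent Poisson variable $N_{ir}$ with mean $\lambda\mathrm P(r_u=r)/(w_i|C(r)|)$. Define

$$f_i(p)=\frac{w_i}{\lambda}\sum_rN_{ir}\,|C(r)|\,1\{i\in r(p)\},\qquad J_i=\bigcup_{r:N_{ir}>0}C(r).$$

Then $\mathbb Ef=q^u$ and $\mathbb E\sum_iw_i|J_i|\le\lambda\mathbb E|C(r_u)|\le s/2$. Also,

$$\sum_i\frac{\operatorname{Var}f_i(p)}{w_i}=\frac{\mathbb E\big[|C(r_u)|\,|r_u(p)|\big]}{\lambda}\le\frac{b\bar C}{\lambda}=2bu.$$

By (6.1), $\|q^u(p)-q(p)\|^2\le2bu$. Therefore $\pi\|f-q\|^2/(8bu)+\sum_iw_i|J_i|/s$ has mean at most one. For some realization both terms are at most one. ∎

**Proof of Theorem 3.2.** *Step 1: a comparison point.* Let $\theta_0^*$ be the law of $(r_1,r_\emptyset)$, where $r_\emptyset$ is a one-entry list that always selects $\emptyset$. For $k\ge1$ let $\theta_k^*$ be the law of $(r_{2^{-k}},r_{2^{-k+1}})$. The features telescope, so $f^*:=f_{\theta^*}=q^{2^{-K}}$. Theorem 3.1(b,c) shows that $\theta^*\in\Theta$. With (6.1) it also gives

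$$\max_p\|q(p)-f^*(p)\|^2\le2b\,2^{-K}\le4b\,\varepsilon^{1/b}. \tag{6.2}$$

The number of possible entries is at most $(2I+1)^b(bL+1)$ in the quasi-linear case and $(I(L+2)+1)^b$ in the general case. Both numbers are at most $e^{b\Lambda}/2$. Thus $\sum_re^{-b\Lambda|r|}\le1$, and $\log(1/\rho(r,r'))\le b\Lambda(|r|+|r'|)$. By Theorem 3.1(a),

$$\mathrm{KL}(\theta_k^*\|\rho)\le4b\Lambda M^b2^{k(b-1)}=4T\varepsilon\,2^{k(b-1)}. \tag{6.3}$$

*Step 2: a pathwise bound.* Since $|R_{it}|\le2w_i$, we have $|\langle\phi_\sigma(p),R_t\rangle|\le4b\,1\{\phi_\sigma(p)\ne0\}$ for every $p$. Hence $|G_t|\le8b$, so $\eta_k|G_t|\le1$ for $k\le K$. Furthermore,

$$G_t(\sigma)^2\le32b^2\big(1\{\phi_\sigma(P_t)\ne0\}+\widehat\pi_t\{p:\phi_\sigma(p)\ne0\}\big).$$

The first constraint in (3.1) gives $\sum_\sigma\theta_k^t(\sigma)G_t(\sigma)^2\le64b^22^{-k}$.

Put $\delta_t=\widehat q_t-f^*$ and $S_t=G_t\cdot(\theta^t-\theta^*)=\langle\delta_t(P_t)-\widehat\pi_t\delta_t,R_t\rangle$. Lemma 6.2 and (6.3) yield

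$$\frac1T\sum_tS_t\le\sum_{k=0}^K\left[\frac{4\varepsilon2^{k(b-1)}}{\eta_k}+64b^22^{-k}\eta_k\right]=40b\sqrt\varepsilon\sum_{k=0}^K2^{k(b/2-1)}\le140\,b\,\psi_b(\varepsilon). \tag{6.4}$$

For the last inequality, the sum is at most $3.5$ when $b=1$. It equals $K+1\le\log(e/\varepsilon)$ when $b=2$. It is at most $3.5\cdot2^{K(b/2-1)}\le3.5\,\varepsilon^{1/b-1/2}$ when $b\ge3$.

*Step 3: orthogonality.* Let $h_t=\widehat q_t-q$ and $c_t=(\pi_t-\widehat\pi_t)\widehat q_t+\widehat l_t-l_t$. By (2.2),

$$R_t=\big[h_t(P_t)-\pi_th_t\big]+c_t-U_t. \tag{6.5}$$

The objects $\delta_t,h_t,c_t,\widehat\pi_t$ are $\Phi_t$-measurable. Therefore

$$\mathbb E[S_t\mid\Phi_t]=\pi_t\langle\delta_t-\pi_t\delta_t,\,h_t-\pi_th_t\rangle+\langle(\pi_t-\widehat\pi_t)\delta_t,\,c_t\rangle.$$

Since $\delta_t=h_t+(q-f^*)$, the first term is at least $\frac12\|h_t\|_t^2-\frac12\|q-f^*\|_t^2$. By the Cauchy–Schwarz inequality, the expected time average of the second term is at most $2\mathbf m_T(\mathbf m_T+\mathbf l_T)$ in absolute value. Together with (6.2) and (6.4), this gives

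$$\mathcal R_T\le280\,b\,\psi_b(\varepsilon)+4b\,\varepsilon^{1/b}+4\,\mathbf m_T(\mathbf m_T+\mathbf l_T).$$

Part (a) follows because $\varepsilon^{1/b}\le\psi_b(\varepsilon)$.

For part (b), the bounds of Steps 1 and 2 remain valid. Now $R_t=h_t(P_t)-U_t$, so

$$\mathbb E[S_t\mid\Phi_t]=\pi_t\langle\delta_t,h_t\rangle\ge\tfrac12\pi_t\|h_t\|^2-\tfrac12\pi_t\|q-f^*\|^2.$$

The same calculation completes the proof. ∎

**Proof of Theorem 3.3.** In each part we put a prior on the population and bound the Bayes risk in every period. Nonempty baskets whose value is not specified have value $-1$ and are never bought.

*Part (a), Step 1: the population.* Measure masses and sales in units of $1/I$. Take $N=\lfloor I/2\rfloor$ *target* products and $N$ *rival* products. Put $s=\lceil4\sqrt{T/\log I}\rceil$. For large $I$ we have $s\le\sqrt I\le N$ and $4e^2s/N\le I^{-1/4}$. Let $\kappa_1,\dots,\kappa_s$ be independent uniform permutations of $[N]$, and let $A_{ij}=\#\{k:\kappa_k(i)=j\}$.

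A mass $1/4$ of consumers values only target $i$, at $L+1/4$. A mass $A_{ij}/(2s)$ values target $i$ at $L+1/4$ and rival $j$ at $1/2$. The potential buyers of any product have mass at most $3/4$, so the ceilings hold on all of $\mathcal P$.

Targets are priced at $L$. Rival $j$ is priced at $L(1-x_j)$, where the $x_j$ are fair bits, independent across products and periods. The demand for rival $j$ is $x_j/2$, which we let be observed without noise. It reveals nothing about $A$. The demand for target $i$ is

$$q_i=\frac12-\frac1{2s}\sum_jA_{ij}\Big(x_j-\frac12\Big).$$

Let target sales be independent Bernoulli variables with these means.

Since $\mathbb E\sum_jA_{ij}^2\le s+s^2/N\le2s$, we have $\mathbb E(q_i-1/2)^2\le1/(8s)$. The divergence of a Bernoulli$(q_i)$ law from a fair coin is at most $4(q_i-1/2)^2$. The mutual information $\mathcal I$ between $A$ and the data is therefore at most $TN/(2s)$.

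Given an estimate $f$, put $\widehat A_{ij}=-8s\operatorname{Cov}(f_i,x_j)$, where the covariance is over a fresh draw of $x$. By Bessel's inequality, the loss in (2.3) is at least $\|\widehat A-A\|_F^2/(16s^2I)$, where $\|\cdot\|_F$ is the Frobenius norm.

*Part (a), Step 2: a small-ball bound.* Fix a nonrandom $\widehat A$. Let $E=\{(i,j):\widehat A_{ij}\ge1/2\}$, with rows $E_i$. Suppose that $\|\widehat A-A\|_F^2\le sN/8$. At most $sN/2$ members of $E$ then have $A_{ij}=0$, so $|E|\le2sN$. Since $a\le4(a-1/2)^2$ for integers $a\ge1$, we also have $\sum_{(i,j)\notin E}A_{ij}\le sN/2$. Thus at least $n_0=\lceil sN/2\rceil$ pairs $(k,i)$ satisfy $\kappa_k(i)\in E_i$.

We have $N!/(N-a)!\ge(N/e)^a$ for $0\le a\le N$. A given set of pairs therefore has this property with probability at most the product of $e|E_i|/N$ over its members. A union bound gives

$$\mathrm P\big(\|\widehat A-A\|_F^2\le sN/8\big)\le\frac{(2es^2)^{n_0}}{n_0!}\le\Big(\frac{4e^2s}{N}\Big)^{n_0}\le e^{-sN\log I/8}.$$

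*Part (a), Step 3: conclusion.* We use Fano's inequality in the following form (see Duchi and Wainwright, 2013). If every fixed decision succeeds with prior probability at most $p_0$, then a decision based on the data succeeds with probability at most $(\mathcal I+\log2)/\log(1/p_0)$. Here this ratio is at most

$$\frac{4T}{s^2\log I}+\frac{8\log2}{sN\log I}\le\frac12.$$

Hence $\mathbb E\|\widehat A-A\|_F^2\ge sN/16$. The risk is at least $N/(256sI)\ge1/(768s)$, which proves (a).

*Parts (b) and (c).* Form $\lfloor I/(bn)\rfloor$ groups, each consisting of $b$ shelves of $n$ products. An index $a\in[n]^b$ picks one product from every shelf. Let $H_a$ be the set of products that it picks across all groups. Then $|H_a|\ge I/(2n)$.

Each group has one consumer of mass $1/I$. She values the basket that $a$ picks in her group at $\tau_a-\zeta_a$. The $\tau_a\in\{0,\dots,L\}$ are unknown and common to all groups, and the $\zeta_a\in(0,1)$ are fixed and distinct. Each product has at most one potential buyer, so the ceilings hold on $\mathcal P$.

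Let $p^{a,x}$ charge $x$ for the picked product on the first shelf of each group, zero for the other picked products, and $L$ for everything else. At these prices every basket $a'\ne a$ costs at least $L$ and has negative surplus. Consequently,

$$q(p^{a,x})=1\{\tau_a>x\}\,\mathbf 1_{H_a}/I,\qquad q(\bar p)=0.$$

For (b), let the $\tau_a$ be independent fair bits and apply Lemma 6.3 to the $n^b\ge2T$ vectors $p^{a,0}$.

For (c), let the $\tau_a$ be independent and uniform on $\{0,\dots,2^\nu-1\}$, and let sales be noiseless. Finding all of them by bisection takes $\nu n^b\ge T$ queries of the form $p^{a,x}$. In each period the policy charges either $\bar p$ or the next bisection query, with probability $1/2$ each. The loss is one quarter of the squared error in the difference of demand between these two vectors. Given the past, the answer to the query is a fair bit. The expected loss is therefore at least $\frac14\cdot|H_a|/(4I)\ge1/(32n)$.

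*Part (d).* We use the Ruzsa–Szemerédi graphs of Fischer et al. (2002). For some $c_0>0$ and infinitely many $N$, there is a bipartite graph with $N$ vertices on each side whose edges are partitioned into at least $N^{c_0/\log\log N}$ induced matchings, each with at least $c_0N$ edges. A matching is *induced* if no other edge of the graph joins two of its vertices.

Let the $I=2N$ vertices be the products, and give each matching $a$ an independent fair bit $\tau_a$. For each left vertex $i$, create a consumer of mass $1/I$ who values product $i$ at $3/4$. If the edge $(i,j)$ lies in matching $a$, she values product $j$ at $\tau_a-\zeta_j$, where the $\zeta_j\in(1/2,1)$ are distinct.

Let $p^a$ be zero on the right vertices covered by $a$ and on the left vertices not covered by $a$, and let it be $L$ elsewhere. At $p^a$, an uncovered consumer buys her own product. For a covered consumer, the only neighbor priced at zero is her partner in $a$, because the matching is induced. She buys that product exactly when $\tau_a=1$. Thus the ceilings hold at every $p^a$, and $q(\bar p)=0$. Lemma 6.3 gives a risk of at least $c_0/64$ whenever $2T\le N^{c_0/\log\log N}$. ∎

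**Proof of Corollary 3.2.** The lower bound combines parts (a) and (c) of Theorem 3.3, whose conditions hold for large $I$. For the upper bound, apply Theorem 3.2(a) with $\widehat\pi_t=\pi_t$ and note that $\Lambda\lesssim\log I$. If $\varepsilon>1$, use the zero estimator, whose risk is at most one. ∎

**Proof of Theorem 3.4.** Let $X_{it}=(h_{it}(P_t)-\pi_th_{it}+c_{it})/w_i$. Then $T^{-1}\sum_{t,i}w_i\mathbb EX_{it}^2\le\mathbf h_T^2$, and (6.5) gives $R_{it}/w_i=X_{it}-U_{it}/w_i$. The remainder in (a) equals

$$\frac1{\sqrt T}\sum_t\Big\{\big[\Delta_ih_t(P_t)-\alpha_{it}X_{it}\big]+(\widehat\alpha_{it}-\alpha_{it})\frac{U_{it}}{w_i}-(\widehat\alpha_{it}-\alpha_{it})X_{it}\Big\}.$$

By the definition of $\alpha_{it}$, we have $\mathbb E[\alpha_{it}X_{it}\mid P_{-j,t},\Phi_t]=\Delta_ih_t(P_t)$. The first term is thus a martingale difference with second moment at most $\bar A^2\mathbb EX_{it}^2$. The second term is a martingale difference by (2.1), and $|U_{it}|\le w_i$. By the Cauchy–Schwarz inequality, the three terms contribute at most $\bar A\mathbf h_T$, $\mathbf a_T$ and $\sqrt T\mathbf a_T\mathbf h_T$. This proves (a).

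Next, $\widehat\alpha_{it}R_{it}/w_i+\chi_{it}=\widehat\alpha_{it}X_{it}-(\widehat\alpha_{it}-\alpha_{it})U_{it}/w_i$. Hence

$$\sum_iw_i\,\mathbb E\Big|\widehat\Omega_i^{1/2}-\Big(\frac1T\sum_t\chi_{it}^2\Big)^{1/2}\Big|\le\bar A\mathbf h_T+\mathbf a_T.$$

By Markov's inequality, this error and the remainder in (a) tend to zero in mean, uniformly over products outside a set of vanishing weight.

Take any sequence of products outside that set. The $\chi_{it}$ are martingale differences bounded by $\bar A$, and $\sum_t\chi_{it}^2/(T\Omega_i)\to1$ in probability. The martingale central limit theorem (McLeish, 1974) gives $\sum_t\chi_{it}/\sqrt{T\Omega_i}\Rightarrow N(0,1)$. Slutsky's and Pólya's theorems give convergence of the studentized statistic uniformly in $x$. Since the sequence was arbitrary, (b) follows. ∎

**Proof of Lemma 4.1.** Since $0\le f_{\theta,i}\le w_i$, we have $|(\pi-\pi')f_{\theta,i}|\le w_i\mathrm{TV}(\pi,\pi')$. This gives the first bound. For any coupling, (6.1) and (3.1) give

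$$\|(\pi-\pi')f_\theta\|^2\le\mathbb E\|f_\theta(P)-f_\theta(P')\|_1\le2b\,\mathbb E\,d_w(P,P').\qquad∎$$

### 6.2 Supplementary Lemmas

**Lemma 6.1 (Revealed Preference).**

*(a) Suppose that $B_v(p)=B$, that $p'=p$ on $B$, and that $p'\ge p$ off $B$. Then $B_v(p')=B$. For a quasi-linear consumer it is enough that $p'\le p$ on $B$ and $p'\ge p$ off $B$.*

*(b) $\mu\{v:B_v(p)\ne B_v(p')\}\le d_w(p,p')$, and $\|q(p)-q(p')\|_1\le2b\,d_w(p,p')$.*

*(c) The measure $\mu$ may be taken to have total mass one.*

*Proof.* (a) The utility of $B$ is unchanged and no other utility rises. In the quasi-linear case, the advantage of $B$ over another basket $B'$ is

$$v_B-v_{B'}-\sum_{i\in B\setminus B'}p_i+\sum_{i\in B'\setminus B}p_i,$$

and this does not fall when $p$ is replaced by $p'$.

(b) Let $p''$ be the coordinatewise maximum of $p$ and $p'$. By (a), $B_v(p)=B_v(p'')$ unless $B_v(p)$ contains a product with $p_i<p_i'$. Such consumers have mass at most $\sum_{i:p_i<p_i'}q_i(p)\le w(\{i:p_i<p_i'\})$. The same holds with $p$ and $p'$ exchanged, which proves the first claim. The indicators of two baskets differ in at most $2b$ coordinates, which proves the second.

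(c) By (a), a consumer who buys nothing at $p=0$ never buys. The other consumers have mass at most $\sum_iq_i(0)\le1$. Add or remove consumers who never buy. ∎

The next lemma is the standard mirror descent bound, with a separate step size for each block.

**Lemma 6.2 (Multi-Level Updates).** *If $\eta_k|G_t|\le1$ for all $k$ and $t$, then for every $\theta^*\in\Theta$,*

$$\sum_{t=1}^TG_t\cdot(\theta^t-\theta^*)\le D(\theta^*,\theta^0)+\sum_{t=1}^T\sum_k\eta_k\sum_\sigma\theta_k^t(\sigma)G_t(\sigma)^2.$$

*Proof.* Define $\theta^{T+1}$ by the same update. Suppose inductively that $D(\theta^*,\theta^t)<\infty$, which holds for $t=0$. The objective defining $\theta^{t+1}$ has a nonnegative derivative at $\theta^{t+1}$ in the direction of $\theta^*$. This derivative would be $-\infty$ if $\theta^{t+1}$ vanished at a coordinate where $\theta^*$ does not. Hence $D(\theta^*,\theta^{t+1})<\infty$, and computing the derivative gives

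$$G_t\cdot(\theta^{t+1}-\theta^*)\le D(\theta^*,\theta^t)-D(\theta^*,\theta^{t+1})-D(\theta^{t+1},\theta^t). \tag{6.6}$$

For $t=0$ this shows that $D(\theta^*,\theta^1)\le D(\theta^*,\theta^0)$.

For $t\ge1$, write $\theta_k[g]=\sum_\sigma\theta_k(\sigma)g(\sigma)$. The variational formula for relative entropy and the inequality $e^{-x}\le1-x+x^2$ for $|x|\le1$ give

$$-\theta_k^{t+1}[G_t]-\frac{\mathrm{KL}(\theta_k^{t+1}\|\theta_k^t)}{\eta_k}\le\frac{\log\theta_k^t[e^{-\eta_kG_t}]}{\eta_k}\le-\theta_k^t[G_t]+\eta_k\theta_k^t[G_t^2].$$

Sum over $k$, add (6.6), and sum over $t$. ∎

**Lemma 6.3 (Unseen Price Vectors).** *Let $w_i=1/I$, and let $\tau_1,\dots,\tau_m$ be independent fair bits with $m\ge2T$. Suppose that $q(\bar p)=0$ and $q(p^a)=x^a+\tau_a\mathbf 1_{H_a}/I$, where $p^a$, $x^a$ and $H_a$ are known and $|H_a|\ge\gamma I$. Let sales be noiseless. Let prices be i.i.d., equal to $\bar p$ with probability $1/2$ and to a uniformly chosen $p^a$ otherwise. Then every estimator has Bayes risk at least $\gamma/32$.*

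*Proof.* Write the variance as half the mean squared difference of two independent draws. This gives

$$\|h\|_t^2\ge\frac1{4m}\sum_a\|h(p^a)-h(\bar p)\|^2.$$

At least $m/2$ of the vectors $p^a$ have not been charged before period $t$. For each of them, $\tau_a$ is still a fair bit given the data. With $h=\widehat q_t-q$, the corresponding term therefore has conditional mean at least $|H_a|/(4I)\ge\gamma/4$. ∎
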